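\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\Arg}{\mathit{Arg}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Thy}{\mathit{Th}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\DR}{\mathit{DR}}
\newcommand{\head}{\mathit{head}}
\newcommand{\thr}{\rightsquigarrow}
\newcommand{\CA}{Closed ASPIC$^\ominus$}

\begin{document}
\sloppy

\title{Closed Complete Extensions\\ for Rational Unrestricted Rebuttal
with Preferences}
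\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured argumentation is commonly assessed by five rationality postulates:
closure, direct consistency, indirect consistency, non-interference and
crash-resistance. Cramer and Bhadra proposed deductive joint support to
reconcile the first three with unrestricted rebuttal. Cramer and Friese recently
obtained all five for a version of preferred semantics and a total preference
ordering on arguments. In this paper we use generalized rebuttal and select those
complete extensions, in Dung's sense, that are closed under joint support. We show
that they exist for every consistent system with finitely many defeasible rules,
allowing undercuts, arbitrary strict rules and an arbitrary preorder on the
defeasible rules. Over a uniform base logic, such as classical or intuitionistic
propositional logic, all five postulates hold under the resulting complete,
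grounded, preferred and ideal semantics, and under rule-based versions of
semi-stable and eager semantics. Preferences may be lifted by the elitist weakest
link principle, or by any reasonable weakest link or last link lifting evaluated
on minimal conflicts. Counterexamples show that the result fails for stable and
for argument-based semi-stable semantics.
\end{abstract}

\section{Introduction}

Formal argumentation models defeasible reasoning in two stages. Structured
argumentation builds arguments from rules and determines which of them defeat
which. Abstract argumentation~\cite{dung} then selects sets of arguments, called
\emph{extensions}, from the resulting graph. In ASPIC-style
frameworks~\cite{mp,cmo} rules are strict or defeasible, and an argument may
\emph{undercut} a defeasible rule or \emph{rebut} a conclusion. Rebuttal is
\emph{unrestricted} if it may also target a conclusion that was drawn by a strict
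rule from defeasible premises.

The two stages do not automatically fit together, and rationality postulates
express what it means that they do. Closure and the two consistency
postulates~\cite{ca} require the accepted conclusions to be closed under strict
rules and free of contradictions. Non-interference and
crash-resistance~\cite{ccd} require them to be unaffected by information in an
unrelated vocabulary. With unrestricted rebuttal, even closure can fail under
preferred semantics~\cite{caminada}.

Cramer and Bhadra~\cite{cb} addressed this by recording each application of a
strict rule as a \emph{deductive joint support}. Their main theorem asserts
closure and consistency under all admissibility-based semantics, for systems
without preferences. They leave preferences, non-interference and
crash-resistance for future work. Cramer and Friese~\cite{cf} observed that the
proof overlooks strict rules without antecedents, for which closure can fail.
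They combined joint support with the \emph{generalized rebuttal} of Heyninck and
Stra\ss er~\cite{hs17} and proved all five postulates in the presence of
undercuts. This is the closest result to ours. It concerns one semantics, a
labelling-based version of preferred semantics, and it requires the preference
ordering on arguments to be total.

Heyninck and Stra\ss er had obtained the postulates for grounded semantics and
weakest link preferences without undercuts~\cite{hs17}, and later adapted this
approach to preorders~\cite{hs19}. They also treated a totally ordered fragment
of ASPIC+ without undercuts~\cite{hs21}. Wu and Podlaszewski~\cite{wp} obtain the
postulates without preferences by deleting inconsistent arguments, and show that
last link preferences break this method. D'Agostino and Modgil obtain them by
passing to dialectical notions of defeat and defence~\cite{dm20}, and have added
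unrestricted rebuttal in the case of classical logic argumentation~\cite{dm24}.

In this paper we define a framework called \emph{\CA}. It keeps all arguments and
Dung's notion of defence, and uses joint support only to discard the complete
extensions that are not closed under it. For consistent systems with finitely
many defeasible rules over a uniform base logic, Theorem~\ref{thm:main}
establishes all five postulates in the following generality.
\begin{itemize}
\item The semantics may be the closed version of complete, grounded, preferred or
ideal semantics, or a rule-based version of semi-stable or eager semantics.
\item The defeasible rules may carry any preorder and may be undercut.
\item The preorder may be lifted by the usual elitist weakest link principle. It
may also be lifted by any reasonable lifting, including the elitist and the
democratic one, in weakest link or last link form, provided that the lifting is
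evaluated on minimal conflicts.
\item Arbitrary strict rules may be added to the base logic. They need not be
closed under transposition.
\end{itemize}
Our semantics are defined differently from those of \cite{cb} and \cite{cf}, and
we do not claim that the extensions coincide. The main difficulty is that a closed
complete extension need not exist in an abstract framework. We prove existence by
a descent on multisets of ranks. We then show that for a union of unrelated
systems the closed complete extensions form a product of ordered sets, which gives
non-interference for all the above semantics at once.

Section~\ref{sec:prelim} fixes the preliminaries and Section~\ref{sec:abstract}
defines the abstract semantics. Section~\ref{sec:framework} introduces \CA{} and
proves that extensions exist. Section~\ref{sec:postulates} proves the postulates
and gives examples and counterexamples. Section~\ref{sec:conclusion} concludes
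with open questions.

\section{Preliminaries of Abstract and Structured Argumentation}
\label{sec:prelim}

We begin with the notions of Dung~\cite{dung}.

\begin{definition}
An \emph{argumentation framework} (AF) is a directed graph $(\Ar,\to)$. We read
$A\to B$ as ``$A$ defeats $B$''. A set $E\subseteq\Ar$ \emph{defeats} $B$ iff one
of its members does, and it \emph{defends} $B$ iff it defeats every defeater of
$B$. It is \emph{conflict-free} iff it defeats none of its members,
\emph{admissible} iff it is conflict-free and defends all its members, and a
\emph{complete extension} iff it is admissible and contains all arguments that it
defends.
\end{definition}

Next we fix a language $L$. Each formula $\varphi$ has a set $\At(\varphi)$ of
atoms, and there is a possibly partial operation $\neg$ with
$\At(\neg\varphi)=\At(\varphi)$. We write $\varphi=-\psi$ iff $\varphi=\neg\psi$
or $\psi=\neg\varphi$.

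\begin{definition}
A \emph{base logic} is a finitary closure operator $\Cn$ on $L$ such that for
every finite, possibly empty, $\Gamma\subseteq L$ there is a formula
$\bigwedge\Gamma$ with $\Cn(\{\bigwedge\Gamma\})=\Cn(\Gamma)$. A set $\Gamma$ is
\emph{$\Cn$-consistent} iff $\Cn(\Gamma)$ contains no pair $\varphi,\neg\varphi$.
The logic is \emph{uniform} iff the following hold.
\begin{itemize}
\item[(U1)] If $\Gamma$ and $\Delta$ are $\Cn$-consistent and share no atom, then
$\Gamma\cup\Delta$ is $\Cn$-consistent, and every
$\varphi\in\Cn(\Gamma\cup\Delta)$ that shares no atom with $\Delta$ lies in
$\Cn(\Gamma)$.
\item[(U2)] For each atom $p$ there is a $\Cn$-consistent formula
$\varphi\notin\Cn(\emptyset)$ with $\At(\varphi)=\{p\}$.
\end{itemize}
\end{definition}

Condition (U1) is a form of the uniformity of \L o\'s and Suszko~\cite{ls}. Borg
and Stra\ss er~\cite{bs} use related conditions to study non-interference.

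\begin{example}\label{ex:logics}
Classical and intuitionistic propositional logic with $\top$ and $\bot$ are
uniform. Indeed, a consistent $\Delta$ has a classical model. Replacing its atoms
by $\top$ or $\bot$ according to this model turns its members into theorems and
leaves $\Gamma$ and $\varphi$ unchanged. The case $\varphi=\bot$ gives the
consistency of $\Gamma\cup\Delta$. For (U2) take $\varphi=p$.

The systems of \cite{cb} use a language $L_0$ without any logic. To cover them,
add a new symbol $\bigwedge\Gamma$, without a negation, for each finite
$\Gamma\subseteq L_0$, and let $\Cn$ only introduce and eliminate these
conjunctions. This does not change derivability within $L_0$. The logic is uniform
if atoms are formulas and every formula of $L_0$ contains an atom.
\end{example}

\begin{definition}
An \emph{argumentation system} over a base logic is a tuple
$AS=(R_s,R_d,n,\leq)$. Here $R_s$ is a set of rules
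$\varphi_1,\dots,\varphi_k\mapsto\psi$, $R_d$ is a finite set of \emph{defeasible
rules} $\varphi_1,\dots,\varphi_k\Mapsto\psi$ (in both cases $k\geq0$), $n$ is a
partial function from $R_d$ to $L$, and $\leq$ is a preorder on $R_d$ with strict
part $<$. We call $\{\varphi_1,\dots,\varphi_k\}$ the \emph{body} of a rule and
$\psi$ its \emph{head}.

The \emph{strict rules} of $AS$ are those in $R_s$ and all
$\varphi_1,\dots,\varphi_k\mapsto\psi$ with
$\psi\in\Cn(\{\varphi_1,\dots,\varphi_k\})$. We write $\Cl(\Gamma)$ for the
closure of $\Gamma$ under them. The set $\Gamma$ is \emph{consistent} iff
$\Cl(\Gamma)$ contains no pair $\varphi,\neg\varphi$, and $AS$ is consistent iff
$\emptyset$ is.
\end{definition}

From now on all systems are assumed to be consistent.

\begin{definition}
\emph{Arguments} are defined recursively. If $A_1,\dots,A_k$ are arguments
($k\geq0$) and $r$ is a strict or defeasible rule from
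$\Conc(A_1),\dots,\Conc(A_k)$ to $\psi$, then $A_1,\dots,A_k\mapsto\psi$,
respectively $A_1,\dots,A_k\Mapsto\psi$, is an argument $A$ with \emph{top rule}
$r$. We put $\Conc(A)=\psi$ and $\Sub(A)=\{A\}\cup\bigcup_j\Sub(A_j)$. We write
$\DR(A)$ for the set of defeasible rules used in $A$. The argument is
\emph{strict} if $\DR(A)=\emptyset$, and \emph{defeasible} otherwise.
\end{definition}

\begin{definition}
Let $\At(AS)$ be the set of atoms in $R_s$, in $R_d$ and in the values of $n$.
Systems $AS^1$ and $AS^2$ are \emph{disjoint} iff they share no atom and no
defeasible rule. A \emph{union} of disjoint systems is obtained by uniting their
rule sets and naming functions, and choosing any preorder that restricts to the
given one on each component.
\end{definition}

Over a uniform logic, unions are consistent by Lemma~\ref{lem:split} below. We can
now state the postulates of \cite{ca} and \cite{ccd}.

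\begin{definition}
Suppose that $\sigma$ assigns a set of extensions to each system, and let
$\mathcal C_\sigma(AS)$ consist of the sets $\Conc(E)=\{\Conc(A)\mid A\in E\}$ for
these extensions $E$.
\begin{itemize}
\item \emph{Closure} holds iff $\Cl(C)=C$ for all $AS$ and all
$C\in\mathcal C_\sigma(AS)$.
\item \emph{Direct consistency} holds iff no such $C$ contains a pair
$\varphi,\neg\varphi$, and \emph{indirect consistency} holds iff no such $\Cl(C)$
does.
\item \emph{Non-interference} holds iff for every union $AS$ of disjoint systems
$AS^1,AS^2$,
\[
\{C\cap L^1\mid C\in\mathcal C_\sigma(AS)\}
=\{C\cap L^1\mid C\in\mathcal C_\sigma(AS^1)\},
\]
where $L^i=\{\varphi\mid\At(\varphi)\subseteq\At(AS^i)\}$.
\item \emph{Crash-resistance} holds iff no system is contaminating. Here $AS^1$ is
\emph{contaminating} iff some atom lies outside $\At(AS^1)$ and
$\mathcal C_\sigma(AS)=\mathcal C_\sigma(AS^1)$ for every union $AS$ of $AS^1$
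with a disjoint system.
\end{itemize}
\end{definition}

\section{Abstract Argumentation with Closed Complete Extensions}
\label{sec:abstract}

We use the abstract frameworks of Cramer and Bhadra~\cite{cb}.

\begin{definition}
A \emph{Joint Support Bipolar Argumentation Framework} (JSBAF) is a triple
$(\Ar,\to,\Rightarrow)$, where $(\Ar,\to)$ is an AF and
${\Rightarrow}\subseteq2^{\Ar}\times\Ar$. A set $E\subseteq\Ar$ is \emph{closed}
iff $S\subseteq E$ and $S\Rightarrow A$ imply $A\in E$.
\end{definition}

Cramer and Bhadra aim at closed extensions by flattening supports into attacks. We
impose closedness directly, an idea familiar from assumption-based
argumentation~\cite{bdkt} and bipolar argumentation~\cite{cls,bru}.

\begin{definition}
A \emph{c-complete} extension of $(\Ar,\to,\Rightarrow)$ is a complete extension
of $(\Ar,\to)$ that is closed. Among the c-complete extensions, ordered by
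inclusion, $E$ is
\begin{itemize}
\item \emph{c-grounded} iff it is minimal, and \emph{c-preferred} iff it is
maximal;
\item \emph{c-ideal} iff it is maximal among those contained in every c-preferred
extension;
\item \emph{c-semi-stable} iff its \emph{range} $E\cup\{B\mid E\text{ defeats }B\}$
is maximal, and \emph{c-stable} iff its range is $\Ar$.
\end{itemize}
\end{definition}

Without supports these are the usual semantics. With supports there may be no
extension at all.

\begin{example}
Take the JSBAF of \cite{cb} with arguments $a,b,c,d$, the support
$\{a,b\}\Rightarrow c$ and the defeat $d\to c$. Its only complete extension,
$\{a,b,d\}$, is not closed.
\end{example}

\section{\CA{} and its Extensions}
\label{sec:framework}

In this section we associate a JSBAF with each system and show that it has a least
c-complete extension. We first introduce the sets of rules that arguments can use.

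\begin{definition}
For $X\subseteq R_d$ let $\head(X)$ be the set of heads of its rules, let
$\Thy(X)=\Cl(\head(X))$, and let $\Arg(X)=\{A\mid\DR(A)\subseteq X\}$. We call $X$
\emph{consistent} iff $\head(X)$ is. We call $X$ \emph{founded} iff it can be
listed as $r_1,\dots,r_k$ so that the body of each $r_j$ is contained in
$\Thy(\{r_1,\dots,r_{j-1}\})$.
\end{definition}

The empty set is founded, and so is every union of founded sets.

\begin{lemma}\label{lem:args}
For every argument $A$, the set $\DR(A)$ is founded and
$\Cl(\Conc(\Sub(A)))=\Thy(\DR(A))$. If $X$ is founded and $\varphi\in\Thy(X)$,
then there is an argument $A$ with $\Conc(A)=\varphi$ and $\DR(A)=X$. In
particular $\Conc(\Arg(X))=\Thy(X)$.
\end{lemma}

\begin{proof}
The first claim follows by induction on $A$. Induction along a listing
$r_1,\dots,r_k$ of $X$ shows that each $r_j$ is the top rule of some
$A_j\in\Arg(X)$, and that each $\varphi\in\Thy(X)$ is the conclusion of some
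$B\in\Arg(X)$. Now take $A=(B,A_1,\dots,A_k\mapsto\varphi)$.
\end{proof}

Preferences enter through a relation $X\rhd Y$. It says that $X$ clashes with $Y$
and is strong enough for a rebuttal to succeed.

\begin{definition}
A \emph{comparison} for $AS$ is a relation $\rhd$ between founded sets such that:
\begin{itemize}
\item[(C1)] If $X\rhd Y$, then $Y\neq\emptyset$ and $X\cup Y$ is inconsistent.
\item[(C2)] If $X\rhd Y$ and $Y'\supseteq Y$ is founded, then $X\rhd Y'$.
\item[(C3)] If $X_1,\dots,X_m$ ($m\geq1$) are founded and have an inconsistent
union, then $\bigcup_{j\neq i}X_j\rhd X_i$ for some $i$.
\end{itemize}
\end{definition}

Condition (C3), like the next definition, is modelled on the reasonable orderings
of Modgil and Prakken~\cite{mp}.

\begin{definition}
A \emph{lifting} determines, for nonempty sets $P,Q$ of defeasible rules, whether
$P\prec Q$, depending only on $P$, $Q$ and the preorder on $P\cup Q$. By
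convention $\emptyset\not\prec Q$. The lifting is \emph{reasonable} iff every
partition of a set $M$ into at least two nonempty blocks has a block $Q$ with
$M\setminus Q\not\prec Q$. The \emph{elitist} and the \emph{democratic} lifting
are given by
\[
P\prec_e Q\iff\exists r\in P\ \forall s\in Q\ (r<s),\qquad
P\prec_d Q\iff\forall r\in P\ \exists s\in Q\ (r<s).
\]
\end{definition}

Both are reasonable for every preorder. For $\prec_e$ take a block that contains a
minimal element of $M$. For $\prec_d$ take a block that omits a fixed maximal
element.

\begin{definition}\label{def:standard}
A \emph{weakest link core} is a minimal member of the family of inconsistent
founded sets. A \emph{last link core} is a minimal inconsistent subset of $R_d$.
The \emph{link comparisons} are the following relations on founded sets.
\begin{itemize}
\item \emph{Elitist weakest link}: $X\rhd Y$ iff $Y\neq\emptyset$, $X\cup Y$ is
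inconsistent and $X\not\prec_e Y$.
\item \emph{Weakest link on cores}, for a reasonable lifting $\prec$: $X\rhd Y$
iff some weakest link core is a disjoint union $P\cup Q$ with $P\subseteq X$,
$\emptyset\neq Q\subseteq Y$ and $P\not\prec Q$.
\item \emph{Last link on cores}, for a reasonable lifting $\prec$: the same with
last link cores.
\end{itemize}
\end{definition}

A last link core contains only the rules whose heads clash. A weakest link core
also contains rules that trigger them. Suppose that two arguments share no
defeasible rule. If their defeasible rules form a weakest link core, the second
clause is the usual weakest link test. If their last defeasible rules form the
only last link core among their rules, the third clause is the usual last link
test. Example~\ref{ex:cores} explains why we use cores.

\begin{lemma}\label{lem:comparison}
Every link comparison is a comparison.
\end{lemma}

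\begin{proof}
(C1) and (C2) follow directly from the definitions. Let $X_1,\dots,X_m$ be as in
(C3). Their union is nonempty because $AS$ is consistent. For elitist weakest
link, choose $X_i$ to contain a minimal element of the union. In the other cases
the union contains a core $M\neq\emptyset$. Assign each rule of $M$ to one $X_j$
that contains it. This partitions $M$, and some block $Q$ satisfies
$M\setminus Q\not\prec Q$: by convention if there is one block, and by
reasonableness otherwise. Choose the index $i$ to which $Q$ was assigned.
\end{proof}

For the rest of this section fix a system $AS$ and a comparison $\rhd$.

\begin{definition}
An argument $A$ \emph{undercuts} $B$ iff $\Conc(A)=-n(r)$ for some $r\in\DR(B)$.
It \emph{rebuts} $B$ iff $B$ is defeasible and $\{\Conc(A)\}\cup\Conc(\Sub(B))$ is
inconsistent. The \emph{JSBAF of $AS$ according to \CA} consists of all arguments
and the following relations.
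\begin{itemize}
\item $A\to B$ iff $A$ undercuts $B$, or $A$ rebuts $B$ and $\DR(A)\rhd\DR(B)$.
\item $S\Rightarrow A$ iff $A$ has the form $A_1,\dots,A_k\mapsto\psi$ with
$S=\{A_1,\dots,A_k\}$.
\end{itemize}
\end{definition}

Every unrestricted rebuttal is a rebuttal in this sense. By induction, every
closed set contains all strict arguments.

\begin{definition}
Let $X,Y,D$ be founded.
\begin{itemize}
\item $X$ \emph{undercuts} $Y$ iff $\Thy(X)$ contains a formula $-n(r)$ with
$r\in Y$.
\item $X\thr Y$ iff $X$ undercuts $Y$ or $X\rhd Y$.
\item $D$ \emph{counters} $X$ iff $Z\thr X$ for some founded $Z\subseteq D$.
\item $D$ \emph{defends} $Y$ iff $D$ counters every founded $X$ with $X\thr Y$.
\item $D$ \emph{rejects} $X$ iff $D$ undercuts $X$ or $D\cup X$ is inconsistent.
\item $D$ is \emph{coherent} iff it does not reject itself. It is \emph{complete}
iff it is coherent and the founded sets that it defends are exactly its founded
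subsets.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:basic}
Let $D$ and $X$ be founded.
\begin{itemize}
\item[(a)] If $D$ counters $X$, it counters all founded supersets of $X$. If $D$
defends $X$, it defends all founded subsets of $X$. No set counters $\emptyset$.
\item[(b)] If $X$ is inconsistent, then $\emptyset\rhd X$, so $D$ counters $X$ and
does not defend $X$.
\item[(c)] If $D$ counters $X$, then $D$ rejects $X$. The converse holds if $D$
defends itself.
\item[(d)] $D$ is coherent iff it does not counter itself.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (C1) and (C2). Part (b) follows from (C3) with $m=1$ and
from (a). The first claim of (c) follows from (C1). For the converse, the case of
an undercut is immediate. If $D\cup X$ is inconsistent, then (C3) gives $D\rhd X$
or $X\rhd D$. In the first case $D$ counters $X$ by definition, and in the second
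it does so because it defends itself. Part (d) follows from (b) and the first
claim of (c).
\end{proof}

The next two lemmas translate between arguments and sets of rules.

\begin{lemma}\label{lem:defeat}
The defeat relation has the following properties.
\begin{itemize}
\item[(a)] If $A\to B$, then $\DR(A)\thr\DR(B)$.
\item[(b)] If $X\thr\DR(B)$, then $A\to B$ for some $A$ with $\DR(A)=X$.
\item[(c)] If $A\to B$ and $\DR(B)\subseteq\DR(B')$, then $A'\to B'$ for some $A'$
with $\DR(A')=\DR(A)$ that lies in every closed set containing $A$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:args}. Part (a) holds because $\Conc(A)\in\Thy(\DR(A))$. For
(b), take $A$ with $\DR(A)=X$ whose conclusion is the relevant formula $-n(r)$ if
$X$ undercuts $\DR(B)$, and $\bigwedge\head(X)$ otherwise. In the latter case $A$
rebuts $B$ by (C1). For (c), take $A'=A$. An undercut of $B$ is an undercut of
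$B'$. A rebuttal of $B$ is a rebuttal of $B'$, since
$\Conc(\Sub(B))\subseteq\Cl(\Conc(\Sub(B')))$, and it still succeeds by (C2).
\end{proof}

\begin{remark}
In the generalized rebuttal of \cite{hs17}, the conclusion of $A$ must literally
be $\neg\bigwedge\Gamma$ for some $\Gamma\subseteq\Conc(\Sub(B))$. Suppose that
the logic is classical and that $R_s$ consists of axioms, i.e.\ rules with empty
body. Then Lemma~\ref{lem:defeat} also holds for this notion. For rebuttals in
(b), use the conclusion $\neg\bigwedge\Conc(\Sub(B))$. For rebuttals in (c), let
$A'$ derive $\neg\bigwedge\Conc(\Sub(B'))$ from $A$ and finitely many axioms. The
proof of Theorem~\ref{thm:main} uses defeat only through
Lemma~\ref{lem:defeat}, so it covers this variant too.
\end{remark}

\begin{lemma}\label{lem:rep}
The map $D\mapsto\Arg(D)$ is an order isomorphism from the complete sets of rules
onto the c-complete extensions. For founded $D$, the set $\Arg(D)$ defeats $B$ iff
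$D$ counters $\DR(B)$.
\end{lemma}

\begin{proof}
Let $D$ be founded. The second claim follows from Lemma~\ref{lem:defeat}(a,b). The
same two facts then show that $\Arg(D)$ defends $B$ iff $D$ defends $\DR(B)$.
Every founded set has the form $\DR(B)$. Hence, by Lemma~\ref{lem:basic}(a,d),
$\Arg(D)$ is conflict-free iff $D$ is coherent. As $\Arg(D)$ is closed, it is
c-complete iff $D$ is complete. Moreover, for founded sets, $D\subseteq D'$ iff
$\Arg(D)\subseteq\Arg(D')$.

For surjectivity, let $E$ be c-complete and put $D=\bigcup_{A\in E}\DR(A)$. This
set is finite and founded. Conjoining finitely many members of $E$ by a strict
rule gives $A^*\in E$ with $\DR(A^*)=D$. Let $B\in\Arg(D)$ and $C\to B$. By
Lemma~\ref{lem:defeat}(c), some $C'$ with $\DR(C')=\DR(C)$ defeats $A^*$. So $E$
defeats $C'$. Since $E$ is closed, Lemma~\ref{lem:defeat}(c) shows that it also
defeats $C$. Thus $E$ defends $B$, and $B\in E$. Hence $E=\Arg(D)$.
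\end{proof}

We now construct a complete set. Let $G_0=\emptyset$, and let $G_{k+1}$ be the
union of all founded sets that $G_k$ defends. Defence is monotone in the defending
set, so the $G_k$ form an increasing sequence of founded sets. It becomes constant
at some set $G$. The \emph{rank} of a founded set $Y$ is the least $l$ such that
$G_l$ defends $Y$, if there is one. Thus $G_l$ is the union of the sets of rank
less than $l$.

The construction unites sets that are only known to be defended separately, so
Dung's Fundamental Lemma does not apply. The following lemma replaces it. Its
proof uses the multiset ordering of Dershowitz and Manna~\cite{dm79}.

\begin{lemma}\label{lem:descent}
If $X$ is founded and $X\cup G_{k+1}$ is inconsistent, then $G_{k+1}$ counters $X$
or $G_k$ undercuts $X\cup G_{k+1}$.
\end{lemma}

\begin{proof}
Consider the finite lists $Y_1,\dots,Y_m$ ($m\geq0$) of sets of rank at most $k$
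for which $X\cup Y_1\cup\dots\cup Y_m$ is inconsistent. By assumption there is
such a list. Let $c_l$ be the number of entries of rank $l$, and choose a list for
which $(c_k,\dots,c_0)\in\mathbb N^{k+1}$ is lexicographically least.

Apply (C3) to $X,Y_1,\dots,Y_m$. If $\bigcup_jY_j\rhd X$, then $G_{k+1}$ counters
$X$. Otherwise there is an $i$ such that
\[
W\rhd Y_i,\qquad\text{where } W=X\cup\bigcup_{j\neq i}Y_j .
\]
Let $l\leq k$ be the rank of $Y_i$. Then $G_l$ counters $W$, and hence rejects it.
If $G_l\cup W$ were inconsistent, we could replace $Y_i$ in the list by the
finitely many sets of rank less than $l$. This would decrease $c_l$ and leave
$c_{l+1},\dots,c_k$ unchanged, contrary to the choice of the list. So $G_l$
undercuts $W$. As $G_l\subseteq G_k$ and $W\subseteq X\cup G_{k+1}$, the claim
follows.
\end{proof}

\begin{lemma}\label{lem:exist}
$G$ is the least complete set.
\end{lemma}

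\begin{proof}
We first show by induction that each $G_k$ is coherent. For $G_0$ this is the
consistency of $AS$. Let $G_k$ be coherent.
\begin{enumerate}
\item $G_k$ does not undercut $G_{k+1}$. Otherwise it would undercut a set that it
defends, and so it would counter itself.
\item $G_{k+1}$ is consistent. Otherwise Lemma~\ref{lem:descent} applies with
$X=\emptyset$, but its two alternatives are excluded by Lemma~\ref{lem:basic}(a)
and step~1.
\item $G_{k+1}$ does not undercut itself. Otherwise it would undercut a set that
$G_k$ defends. Then $G_k$ would counter and hence reject $G_{k+1}$, contrary to
steps 1 and~2.
\end{enumerate}
So $G$ is coherent.

Next we show that $G$ defends itself. Let $X\thr G$. If $X$ undercuts $G$, then it
undercuts a set that $G$ defends, so $G$ counters $X$. Otherwise $X\cup G$ is
inconsistent. By Lemma~\ref{lem:descent} with $G_k=G_{k+1}=G$, either $G$ counters
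$X$ or $G$ undercuts $X\cup G$. In the latter case $G$ undercuts $X$ by coherence,
so again it counters $X$.

Thus $G$ defends all its founded subsets, and by construction it contains every
set that it defends. So $G$ is complete. Finally, if $D$ is complete and
$G_k\subseteq D$, then $D$ defends all that $G_k$ defends, so
$G_{k+1}\subseteq D$. Hence $G\subseteq D$.
\end{proof}

\section{\CA{} and the Rationality Postulates}
\label{sec:postulates}

In this section we prove the postulates and then examine the limits of the result.
We start with closure, for which the argument is that of \cite{cb}, and with
consistency.

\begin{lemma}\label{lem:three}
For any comparison, if $E$ is closed and conflict-free, then $\Conc(E)$ is closed
under strict rules and consistent.
\end{lemma}

\begin{proof}
If the body of a strict rule lies in $\Conc(E)$, applying the rule to members of
$E$ gives an argument that they support. This argument lies in $E$. Now suppose
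that $A,B\in E$ conclude $\varphi$ and $\neg\varphi$. Conjoining them gives
$C\in E$ with $\DR(C)$ inconsistent. By Lemmas \ref{lem:basic}(b) and
\ref{lem:defeat}(b), a strict argument defeats $C$. That argument lies in $E$, a
contradiction.
\end{proof}

In the next three lemmas the base logic is uniform and $AS$ is a union of disjoint
systems $AS^1$ and $AS^2$. A superscript $i$ on $\Thy$, $\rhd$ or $\thr$ refers to
$AS^i$. We write $R^i$ for the set of defeasible rules of $AS^i$, and $X^i$ for
$X\cap R^i$.

\begin{lemma}\label{lem:split}
A set $X\subseteq R_d$ is consistent in $AS$ iff each $X^i$ is consistent in
$AS^i$. In that case $\Thy(X)\cap L^i=\Thy^i(X^i)\cap L^i$, and $X$ is founded in
$AS$ iff each $X^i$ is founded in $AS^i$.
\end{lemma}

\begin{proof}
We have $\Thy^i(X^i)\subseteq\Thy(X)$, so consistency passes from $X$ to its
parts. Suppose that both parts are consistent. Put $T^i=\Thy^i(X^i)\cap L^i$ and
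$T=\Cn(T^1\cup T^2)$. By (U1), $T$ contains no pair $\varphi,\neg\varphi$, and
$T\cap L^i=T^i$. Hence $T$ is closed under the rules in $R_s$, each of which is
written in $L^1$ or in $L^2$. As $T$ is closed under $\Cn$ and
$\head(X)\subseteq T\subseteq\Thy(X)$, we get $T=\Thy(X)$. This proves the first
two claims.

If a listing shows that $X$ is founded, the second claim applied to its initial
segments shows that each $X^i$ is founded in $AS^i$. Conversely, sets founded in
$AS^i$ are founded in $AS$, and so are their unions.
\end{proof}

In particular, for a subset of $R^i$, being consistent and founded means the same
in $AS$ and in $AS^i$.

\begin{definition}
An assignment of a comparison to each system is \emph{local} iff the following
holds for every union as above and all consistent founded $X,Y$ with
$Y\subseteq R^i$: $X\rhd Y$ implies $X^i\rhd^iY$, and the converse holds if
$X\subseteq R^i$.
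\end{definition}

\begin{lemma}\label{lem:local}
Every link comparison is local.
\end{lemma}

\begin{proof}
Let $X,Y$ be as in the definition. By Lemma~\ref{lem:split}, $X\cup Y$ is
inconsistent iff $X^i\cup Y$ is inconsistent in $AS^i$. Also, $X^i\prec_eY$
implies $X\prec_eY$. This settles elitist weakest link.

For the other comparisons it suffices to show that the cores of $AS$ are exactly
the cores of $AS^1$ and of $AS^2$, for then a core that meets $Y$ lies within
$R^i$. For last link cores this is immediate from Lemma~\ref{lem:split}.

Let $M$ be a weakest link core of $AS$, and let $r$ be the last rule in a listing
that shows it to be founded, say $r\in R^j$. Then $N=M\setminus\{r\}$ is founded,
and so it is consistent by minimality. By Lemma~\ref{lem:split}, $N^j$ is founded
in $AS^j$ and the body of $r$ lies in $\Thy^j(N^j)$. Hence $M^j$ is founded in
$AS^j$. It is inconsistent there, because $M$ is inconsistent and
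$M^{3-j}=N^{3-j}$ is not. Inconsistent founded sets of $AS^j$ remain so in $AS$.
By minimality, therefore, $M=M^j$ and $M$ is a core of $AS^j$. Conversely, a core
of $AS^j$ contains a core of $AS$. The latter is a core of $AS^j$ by what we just
proved, so the two are equal.
\end{proof}

\begin{lemma}\label{lem:product}
For a local assignment of comparisons, $D$ is complete in $AS$ iff each $D^i$ is
complete in $AS^i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split}, either side implies that $D$, $D^1$ and $D^2$ are
consistent and founded, so we assume this. Whatever we say that $D^i$ rejects,
counters or defends is meant in $AS^i$. The formulas $-n(r)$ with $r\in R^i$ lie
in $L^i$. So Lemma~\ref{lem:split} gives, for consistent founded $X$,
\begin{equation}\label{eq:reject}
D\text{ rejects }X\iff D^i\text{ rejects }X^i\text{ for some }i.
\end{equation}
In particular, $D$ is coherent iff both $D^i$ are.

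Let $Y\subseteq R^i$ be consistent and founded. For consistent founded $X$,
locality and Lemma~\ref{lem:split} show that $X\thr Y$ implies $X^i\thr^iY$, with
the converse if $X\subseteq R^i$. Applying this to the founded subsets of $D$
gives
\begin{equation}\label{eq:counter}
D\text{ counters }Y\iff D^i\text{ counters }Y.
\end{equation}
We claim that also
\begin{equation}\label{eq:defend}
D\text{ defends }Y\iff D^i\text{ defends }Y.
\end{equation}
By Lemma~\ref{lem:basic}(b), only consistent sets $X$ matter when checking
defence. If $D$ defends $Y$ and $X\thr^iY$, then $X\thr Y$. So $D$ counters $X$,
and so does $D^i$ by (\ref{eq:counter}). If $D^i$ defends $Y$ and $X\thr Y$, then
$X^i\thr^iY$, so $D^i$ counters $X^i$. Then $D$ counters $X^i$ by
(\ref{eq:counter}), and hence it counters $X$. This proves (\ref{eq:defend}).

Inconsistent sets are never defended. So if $D$ is complete, (\ref{eq:defend})
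shows that each $D^i$ is complete.

Conversely, let both $D^i$ be complete. If $D$ defends $Y$, then $Y$ is consistent
and $D$ defends both $Y^i$. By (\ref{eq:defend}) we get $Y^i\subseteq D^i$, so
$Y\subseteq D$. It remains to show that $D$ defends itself. Let $X\thr D$ with $X$
consistent. If $X$ undercuts $D$, then some $X^i$ undercuts $D^i$, so $D^i$
counters $X^i$. If $X\rhd D$, then some $X^i\cup D^i$ is inconsistent, so $D^i$
counters $X^i$ by Lemma~\ref{lem:basic}(c). In both cases $D$ counters $X$ by
(\ref{eq:counter}) and Lemma~\ref{lem:basic}(a).
\end{proof}

We add two semantics that minimize undecided rules instead of undecided arguments.
The same distinction separates L-stable models of logic programs from semi-stable
extensions~\cite{csad}.

\begin{definition}
For a c-complete extension $E$, let $U(E)$ be the set of defeasible rules that
occur in some argument not defeated by $E$, but in no member of $E$. Among the
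c-complete extensions, $E$ is \emph{r-semi-stable} iff $U(E)$ is minimal under
inclusion. It is \emph{r-eager} iff it is maximal among those contained in every
r-semi-stable extension.
\end{definition}

By Lemma~\ref{lem:rep}, $U(E)=\emptyset$ iff $E$ is c-stable. So r-semi-stable and
c-stable extensions coincide whenever the latter exist. The lemmas now yield our
main result.

\begin{theorem}\label{thm:main}
Consider consistent systems with finitely many defeasible rules, arbitrary strict
rules and an arbitrary preorder. Let $\sigma$ be the c-complete, c-grounded,
c-preferred, c-ideal, r-semi-stable or r-eager semantics.
\begin{enumerate}
\item For every base logic and every comparison, each system has a
$\sigma$-extension, and exactly one c-grounded extension. All $\sigma$-extensions
are closed under sub-arguments. \CA{} satisfies closure, direct consistency and
indirect consistency under $\sigma$, and under every other semantics whose
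extensions are closed and conflict-free.
\item For every uniform base logic and every local assignment of comparisons,
\CA{} also satisfies non-interference and crash-resistance under $\sigma$.
\end{enumerate}
In particular, over a uniform base logic, all five postulates hold under $\sigma$
for each of the link comparisons of Definition~\ref{def:standard}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rep} we may identify c-complete extensions with complete sets of
rules. By Lemma~\ref{lem:exist} these form a finite ordered set with a least
element. This gives the claims on existence and uniqueness. Each $\Arg(D)$ is
closed under sub-arguments, and Lemma~\ref{lem:three} gives the rest of part~1.

For part~2, let $AS$ be a union of disjoint systems $AS^1$ and $AS^2$. We claim
that
\begin{equation}\label{eq:sigma}
\sigma(AS)=\{D^1\cup D^2\mid D^1\in\sigma(AS^1),\ D^2\in\sigma(AS^2)\}.
\end{equation}
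For c-complete semantics this is Lemma~\ref{lem:product}. Minimal and maximal
elements of a product order are determined componentwise, which gives the
c-grounded and c-preferred cases.

For complete $D$, Lemmas \ref{lem:basic}(c) and \ref{lem:rep} give
\[
U(D)=\bigcup\{Y\mid Y\text{ is founded and not rejected by }D\}\setminus D.
\]
The sets $Y$ in this union are consistent. So (\ref{eq:reject}) and
Lemma~\ref{lem:split} yield $U(D)=U(D^1)\cup U(D^2)$, where $U(D^i)\subseteq R^i$
is computed in $AS^i$. This gives the r-semi-stable case.

Both components have c-preferred sets. Hence the intersection of the c-preferred
sets of $AS$ is the union of the corresponding intersections for $AS^1$ and
$AS^2$. The complete sets below it again form a product, which gives the c-ideal
case. The same argument with r-semi-stable sets gives the r-eager case. This
proves (\ref{eq:sigma}).

The conclusions of $\Arg(D)$ are $\Thy(D)$, and
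$\Thy(D)\cap L^1=\Thy^1(D^1)\cap L^1$ by Lemma~\ref{lem:split}. As
$\sigma(AS^2)\neq\emptyset$, non-interference follows from (\ref{eq:sigma}).

For crash-resistance, let $p\notin\At(AS^1)$ and take $\varphi$ as in (U2). Let
$AS^2$ have the single rule $\mapsto\varphi$. The union has a $\sigma$-extension,
and its conclusions include $\varphi$. Now let $D\in\sigma(AS^1)$ and
$T=\Thy^1(D)\cap L^1$. The set $\Cn(T)\subseteq\Thy^1(D)$ contains $\head(D)$ and
is closed under the strict rules of $AS^1$, so it equals $\Thy^1(D)$. If it
contained $\varphi$, then (U1) would give $\varphi\in\Cn(\emptyset)$. So no
$\sigma$-extension of $AS^1$ concludes $\varphi$, and $AS^1$ is not contaminating.

The last assertion follows from Lemmas \ref{lem:comparison} and \ref{lem:local}.
\end{proof}

We illustrate the theorem with Caminada's tandem example~\cite{caminada}, in the
form used in \cite{cb}.

\begin{example}
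Three people want to ride a tandem. There are axioms $\mapsto hw$, $\mapsto sw$,
$\mapsto tw$, equally strong defeasible rules $hw\Mapsto ht$, $sw\Mapsto st$,
$tw\Mapsto tt$, and strict rules leading from any two of $ht,st,tt$ to the
negation of the third. We use the logic of conjunctions from
Example~\ref{ex:logics}. All subsets of $R_d$ are founded, and only $R_d$ is
inconsistent. Under elitist weakest link, $X\rhd Y$ iff $Y\neq\emptyset$ and
$X\cup Y=R_d$.

Every proper subset $D$ of $R_d$ defends itself. It defends no set containing a
rule $r\notin D$, since it does not counter $R_d\setminus\{r\}$. So the complete
sets are the seven proper subsets. The three c-preferred extensions each seat two
people, and the c-grounded extension consists of the strict arguments.

The example also shows that reasonableness cannot be weakened to asymmetry. Use
cores with the lifting $P\prec Q$ iff $|P|>|Q|$. Then arguments with a single
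defeasible rule have no defeaters. So every complete extension concludes $ht$,
$st$ and $tt$, which is inconsistent.
\end{example}

Preferred extensions are often defined as maximal admissible sets. The next
proposition shows that this gives the same result for the elitist lifting over
total preorders and for the democratic lifting on cores.

\begin{proposition}
Suppose that the comparison satisfies, for all founded $X,Y,Z$:
\begin{itemize}
\item[(C4)] If $Z\rhd X\cup Y$, then $Z\cup X\rhd Y$ or $Z\cup Y\rhd X$.
\end{itemize}
Then the c-preferred extensions are exactly the maximal closed admissible sets.
Condition (C4) holds for the three elitist link comparisons if $\leq$ is total,
and for the two democratic ones for every preorder.
\end{proposition}

\begin{proof}
It suffices to extend a closed admissible set $E$ to a c-complete extension. Put
$D_0=\bigcup_{A\in E}\DR(A)$ and take $A^*\in E$ with $\DR(A^*)=D_0$. As $E$
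defends $A^*$, Lemma~\ref{lem:defeat}(a,b) shows that $D_0$ defends itself. If
$D_0$ countered itself, some $C\in\Arg(D_0)$ would defeat $A^*$. Then $E$ would
defeat $C$, and by Lemma~\ref{lem:defeat}(c) also $A^*$. So $D_0$ is coherent. Let
$D\supseteq D_0$ be maximal among the coherent sets that defend themselves, and
let $D$ defend $Y$. We show that $Y\subseteq D$, so that $D$ is complete.

$D$ does not reject $Y$, since otherwise it would counter $Y$ by
Lemma~\ref{lem:basic}(c), and hence counter itself. So $D$ does not reject
$D\cup Y$. Therefore $D\cup Y$ is consistent and undercuts neither of the defended
sets $D$ and $Y$, i.e.\ it is coherent.

Now let $X\thr D\cup Y$. We show that $D\cup Y$ counters $X$. This is clear for an
undercut, so let $X\cup D\cup Y$ be inconsistent. We are done if $Z\cup Y\rhd X$
for some founded $Z\subseteq D$. We are also done if $Z\cup X\rhd Y$ for such a
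$Z$, because then $D$ rejects $Z\cup X$, hence rejects $X$, and so counters $X$.
By (C3) the only remaining case is $X\cup Y\rhd D$. Then $Z\thr X\cup Y$ for some
founded $Z\subseteq D$. If this is an undercut, then $Z$ undercuts $X$. Otherwise
(C4) leads to one of the two cases already treated. So $D\cup Y$ defends itself,
and $Y\subseteq D$ by maximality.

Finally we verify (C4). For a total preorder and $Q\neq\emptyset$,
$P\not\prec_eQ$ says that $Q$ contains a least element of $P\cup Q$. Take as the
new target whichever of $X,Y$ contains this element. For the democratic lifting,
let the core $P\cup Q$ witness $Z\rhd X\cup Y$. We may assume that $Q$ splits into
nonempty parts $Q_1\subseteq X$ and $Q_2\subseteq Y$, as otherwise the same
witness works. If $P=\emptyset$, use reasonableness. If not, some rule of $P$ is
strictly below no rule of $Q$, so $P\cup Q_1\not\prec_dQ_2$.
\end{proof}

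Two semantics of Section~\ref{sec:abstract} are missing from
Theorem~\ref{thm:main}. Neither can be added.

\begin{proposition}
Over classical propositional logic with infinitely many atoms, and for every
assignment of comparisons, non-interference fails under c-stable and under
c-semi-stable semantics.
\end{proposition}

\begin{proof}
Given a finite AF, take for each node $x$ two atoms $x,n_x$ and a rule $\Mapsto x$
named $n_x$. For each edge $(x,y)$ add the strict rule $x\mapsto\neg n_y$.
Identify nodes with their defeasible rules. All sets of rules are founded and
consistent, and $X\thr Y$ iff an edge leads from $X$ to $Y$. So the complete sets
are exactly the complete extensions of the AF.

Let $AS^1$ arise from the edges $(a,b),(b,a),(b,c),(c,c)$, and $AS^2$ from the
edge $(z,z)$. Both in $AS^1$ and in a union, the complete sets are $\emptyset$,
$\{a\}$ and $\{b\}$. In $AS^1$ only $\{b\}$ is c-stable, so only $\{b\}$ is
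c-semi-stable. The union has no c-stable extension. Moreover, an argument with
rule set $\{b,z\}$ lies in the range of $\Arg(\{a\})$ and in neither of the other
two ranges. So the union has a c-semi-stable extension that concludes $a$, while
$AS^1$ has none.
\end{proof}

Finally, the evaluation on cores cannot in general be replaced by a comparison of
whole arguments.

\begin{example}\label{ex:cores}
Work in classical logic with $R_s=\emptyset$ and $n$ empty. Suppose that $A$
defeats $B$ iff it rebuts a sub-argument $B'$ of $B$ and is not weaker than $B'$.
Call $A$ inconsistent iff $\DR(A)$ is. Strict arguments have no defeaters and
defeat all inconsistent arguments.

First compare all defeasible rules of the arguments by $\prec_d$. Let $AS^1$ have
the rules $x=(\Mapsto\neg p)$ and $y=(\Mapsto p)$ with $x<y$. The argument
$\Mapsto p$ has only inconsistent defeaters, so every complete extension concludes
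$p$. Now add the unrelated rule $z=(\Mapsto q)$ with $x<y<z$. Every argument using
$y$ is defeated by one with rule set $\{x,z\}$, and every argument using $x$ is
defeated by one with rule set $\{y,z\}$. The set $\Arg(\{z\})$ defeats exactly the
inconsistent arguments, and only these defeat any of its members. So it is
c-complete and does not conclude $p$. Non-interference fails.

Next compare the last defeasible rules of the arguments by $\prec_e$. We adapt the
counterexample of \cite{wp}. Take $x=(\Mapsto p)$, $y=(p\Mapsto q)$ and
$z=(\Mapsto\neg(p\wedge q))$ with $x<z<y$. Let $B_x,B_y,B_z$ be the smallest
arguments with these top rules. No consistent argument rebuts $B_x$. A consistent
argument that rebuts $B_y$ has $z$ among its last rules, and one that rebuts $B_z$
has $x$ among them, so these rebuttals fail. Hence every complete extension
contains $B_x$, $B_y$ and $B_z$, whose conclusions are inconsistent. With elitist
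last link on cores, in contrast, the only core is $\{x,y,z\}$ and the only
complete set is $\{x,z\}$.
\end{example}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Cramer and Bhadra~\cite{cb} proposed joint support as a way to closure and
consistency under unrestricted rebuttal, and Cramer and Friese~\cite{cf} reached
all five postulates for a preferred semantics with total preferences. We have
shown that selecting the closed complete extensions gives all five postulates for
six semantics, arbitrary preorders and arbitrary strict rules. The assumptions are
a consistent system with finitely many defeasible rules, a uniform base logic and
a local comparison. Such comparisons include elitist weakest link and all
reasonable liftings evaluated on cores.

Three questions remain. First, we used the finiteness of $R_d$ to obtain maximal
extensions, and one would like to know which comparisons allow infinitely many
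defeasible rules. Second, Lemma~\ref{lem:rep} reduces the infinite JSBAF to a
finite structure, which invites a study of algorithms and complexity. Third,
naive-based semantics such as CF2, already raised in \cite{cb}, are not covered by
our non-interference result. Lemma~\ref{lem:three} gives closure and consistency
for any closed and conflict-free version of them, but non-interference would
require an analogue of Lemma~\ref{lem:product}.

\begin{thebibliography}{99}

\bibitem{bru} M.~Berthold, A.~Rapberger and M.~Ulbricht. Capturing non-flat
assumption-based argumentation with bipolar SETAFs. In \emph{Proc.\ KR}, 2024.

\bibitem{bdkt} A.~Bondarenko, P.~M. Dung, R.~Kowalski and F.~Toni. An abstract,
argumentation-theoretic approach to default reasoning. \emph{Artificial
Intelligence} 93, 1997.

\bibitem{bs} A.~Borg and C.~Stra\ss er. Relevance in structured argumentation. In
\emph{Proc.\ IJCAI}, 2018.

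\bibitem{caminada} M.~Caminada. Rationality postulates: applying argumentation
theory for non-monotonic reasoning. \emph{IfCoLog Journal of Logics and their
Applications} 4(8), 2017.

\bibitem{ca} M.~Caminada and L.~Amgoud. On the evaluation of argumentation
formalisms. \emph{Artificial Intelligence} 171, 2007.

\bibitem{ccd} M.~Caminada, W.~Carnielli and P.~Dunne. Semi-stable semantics.
\emph{Journal of Logic and Computation} 22(5), 2012.

\bibitem{cmo} M.~Caminada, S.~Modgil and N.~Oren. Preferences and unrestricted
rebut. In \emph{Proc.\ COMMA}, 2014.

\bibitem{csad} M.~Caminada, S.~S\'a, J.~Alc\^antara and W.~Dvo\v{r}\'ak. On the
equivalence between logic programming semantics and argumentation semantics.
\emph{International Journal of Approximate Reasoning} 58, 2015.

\bibitem{cls} C.~Cayrol and M.-C. Lagasquie-Schiex. On the acceptability of
arguments in bipolar argumentation frameworks. In \emph{Proc.\ ECSQARU}, 2005.

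\bibitem{cb} M.~Cramer and M.~Bhadra. Technical report of ``Deductive joint
support for rational unrestricted rebuttal''. arXiv:2005.03620, 2020.

\bibitem{cf} M.~Cramer and T.~Friese. Satisfying rationality postulates of
structured argumentation through deductive support -- technical report.
arXiv:2604.21515, 2026.

\bibitem{dm20} M.~D'Agostino and S.~Modgil. A fully rational account of structured
argumentation under resource bounds. In \emph{Proc.\ IJCAI}, 1841--1847, 2020.

\bibitem{dm24} M.~D'Agostino and S.~Modgil. Extending dialectical classical logic
argumentation with unrestricted rebut and Occam razor defeats. In \emph{Proc.\
COMMA}, 2024.

\bibitem{dm79} N.~Dershowitz and Z.~Manna. Proving termination with multiset
orderings. \emph{Communications of the ACM} 22(8), 1979.

\bibitem{dung} P.~M. Dung. On the acceptability of arguments and its fundamental
role in nonmonotonic reasoning, logic programming and $n$-person games.
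\emph{Artificial Intelligence} 77, 1995.

\bibitem{hs17} J.~Heyninck and C.~Stra\ss er. Revisiting unrestricted rebut and
preferences in structured argumentation. In \emph{Proc.\ IJCAI}, 1088--1092, 2017.

\bibitem{hs19} J.~Heyninck and C.~Stra\ss er. A fully rational argumentation
system for preordered defeasible rules. In \emph{Proc.\ AAMAS}, 2019.

\bibitem{hs21} J.~Heyninck and C.~Stra\ss er. Rationality and maximal consistent
sets for a fragment of ASPIC+ without undercut. \emph{Argument \& Computation}
12(1), 2021.

\bibitem{ls} J.~\L o\'s and R.~Suszko. Remarks on sentential logics.
\emph{Indagationes Mathematicae} 20, 1958.

\bibitem{mp} S.~Modgil and H.~Prakken. A general account of argumentation with
preferences. \emph{Artificial Intelligence} 195, 2013. See also arXiv:1804.06763.

\bibitem{wp} Y.~Wu and M.~Podlaszewski. Implementing crash-resistance and
non-interference in logic-based argumentation. \emph{Journal of Logic and
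Computation} 25(2), 2015.

\end{thebibliography}

\end{document}
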